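# On the Hardness of Beating Random Guessing in Two-Layer Neural Networks and Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondelli and Montanari derived the hardness of learning a two-layer network with cubic activation from the assumption that tensor decomposition is $\epsilon$-hard: no efficient algorithm finds a vector having correlation $\epsilon$ with one of the hidden weights. We ask how small $\epsilon$ can be. For $r\ge d^{3/2+\delta}$ Gaussian weights in dimension $d$, we prove that hardness for $\epsilon=0.99$ implies hardness for $\epsilon=d^{-1/2+\gamma}$, for every $\gamma>0$. The exponent $-1/2$ is that of a random guess.

This follows from a more general reduction. Under the same assumption, regression on constant-degree polynomials of the moment tensors is optimal among all efficient estimators of any bounded-degree polynomial of the weights, up to any prescribed inverse-polynomial error.

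## 1 Introduction and Main Results

Consider the two-layer network

$$y(x)=\sum_{i=1}^r\sigma\big(\langle w_i,x\rangle/\sqrt d\big),\qquad w_1,\dots,w_r\sim_{\rm i.i.d.}\mathsf N(0,I_d),$$

where $\sigma$ is a polynomial of degree three. The function $y$ depends on $W=(w_i)_{i\le r}$ only through the moment tensors

$$T=(T^{(1)},T^{(2)},T^{(3)}),\qquad T^{(a)}=\sum_{i=1}^r w_i^{\otimes a}.$$

An algorithm that is given $T$ can therefore simulate any training procedure. We call $|\langle u,w_i\rangle|/\|w_i\|$ the *correlation* of a unit vector $u$ with $w_i$.

Mondelli and Montanari [MM18] call a weight-learning problem *$\epsilon$-hard* if no efficient algorithm outputs a list containing a vector with correlation at least $\epsilon$ with some weight. They conjecture this for small constant $\epsilon$ when $r\gg d^{3/2}$, and they read it as the impossibility of estimating the weights better than random. A random guess, however, only has correlation about $\sqrt{2\log r/d}$. This leaves a polynomially wide range in which training might partially align a neuron with a hidden unit without ever identifying it. Can it?

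We show that it cannot, starting from hardness at the opposite end of the range. Throughout, *efficient* means randomized polynomial time with polynomial-size advice.

**Conjecture 1 (Hardness of Recovering One Weight).** *Fix $\delta\in(0,1/2)$ and let $r=\lceil d^{3/2+\delta}\rceil$. Consider an efficient algorithm that maps $T$ to $r$ unit vectors. For all large $d$, the probability that one of them has correlation at least $0.99$ with one of the weights is less than $1/2$.*

**Theorem 1 (Random Guessing Has the Optimal Exponent).** *Assume Conjecture 1, and let $d^{3/2+\delta}\le r\le d^{\kappa}$ for constants $\delta,\kappa>0$. If an efficient algorithm maps $T$ to a unit vector $u$, then $\mathbb E\langle u,w_1\rangle^k=O(1)$ for every fixed even $k$. Consequently, if an efficient algorithm outputs unit vectors $\hat w_1,\dots,\hat w_R$, then for all $\gamma,C>0$ and all large $d$,*

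$$\mathbb P\Big(\max_{i\le r,\ j\le R}\frac{|\langle \hat w_j,w_i\rangle|}{\|w_i\|}\ge d^{-1/2+\gamma}\Big)\le d^{-C}.$$

We deduce this from a description of what efficient algorithms can estimate. For a function $P(W)$, let $P_D$ be its $L^2$ projection onto the polynomials of degree at most $D$ in the entries of $T$. Set

$$\theta=d^{3/4}/\sqrt r .$$

**Theorem 2 (Optimality of Polynomial Regression).** *Under the assumptions of Theorem 1, fix integers $\ell\le D$ and an efficient algorithm $\psi$ with values in $[-1,1]$. For all large $d$ and every polynomial $P(W)$ of degree at most $\ell$,*

$$\big|\mathbb E\{\psi(T)\,(P-P_D)\}\big|\le\theta^{\,D-\ell}\,\big(\mathbb E P^2\big)^{1/2}.$$

**Remark 1.** Theorem 1 covers the first-layer neurons of any student network, of any polynomial size, at every step of any efficient training procedure. For $r=o(d^2)$ the obstruction is purely computational, since $T^{(3)}$ then determines the weights [COV17].

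**Remark 2.** Let $\mathbb EP^2=1$. For every $C$ there is a constant $D$ such that every efficient estimator $\psi$, bounded or not, satisfies

$$\mathbb E(\psi-P)^2\ge \mathbb E(P_D-P)^2-d^{-C}$$

for large $d$. To see this, clip $\psi$ to $[-d,d]$, which costs $d^{-\omega(1)}$ by hypercontractivity. Then expand the square around $P_D$ and apply Theorem 2 to $\psi/d$, noting that $\theta\le d^{-\delta/2}$.

**Remark 3.** The proof of Theorem 1 uses the conjecture only through Theorem 2, and its conclusion implies the conjecture. Hence Conjecture 1 and the two conclusions are equivalent.

**Remark 4.** Conjecture 1 is a variant of the conjecture in [MM18], and we do not derive it from theirs. It only excludes correlation $0.99$. On the other hand, our weights are Gaussian rather than centered and normalized, the algorithm also receives $T^{(1)}$ and $T^{(2)}$, and it may take advice. The reduction uses all three features.

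Section 3 characterizes the polynomials of $T$ by linear relations among their Hermite coefficients in $W$. Section 4 shows that estimating a single statistic $\sum_i h(w_i)$ of degree above three suffices to recover weights. Section 5 extracts such a statistic from any efficient algorithm that violates the relations. Proofs are in the appendices.

### 1.1 Related Work

Random third-order tensors can be decomposed in polynomial time up to rank $d^{3/2}/\mathrm{polylog}\,d$ [MSS16]. For $\pm1$ components, time $d^{\tilde O(t)}$ reaches rank about $d^{3/2}\sqrt t$ [JMX26]. Weak correlation can be boosted by power iteration, which is analyzed in [AGJ17] for $r=o(d^{3/2})$ and initial correlation somewhat above $\sqrt r/d$. That scale exceeds $d^{-1/4}$ in our regime. Our reduction reaches $d^{-1/2+\gamma}$ by calling the weak algorithm on many rerandomized instances.

Wein [Wei23] proved that low-degree polynomials cannot estimate a slightly enlarged hypercube component when $r\gg d^{3/2}$, even given the lower-order tensors. This supports Conjecture 1. Like other results in the framework of [SW22], it concerns polynomial estimators only. Theorem 2 transfers bounds on polynomial estimators in our model to all efficient algorithms.

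The closest results concern planted clique. Hirahara and Shimizu [HS24] amplified its hardness by self-reductions. Nagda and Raghavendra [NR25] proved, under the planted clique hypothesis, that constant-degree polynomials bound the advantage of every efficient test. We take from them the idea of smoothing an algorithm and subtracting a polynomial. Their reduction ends by distinguishing from a null model with independent entries. Here the natural null model is already easy to distinguish when $r\ll d^3$ [Wei23, DK26], so our reduction has to find weights.

The expansion in Appendix A is a form of the higher Legendre transform of statistical physics [DM64]. We use it to build dual certificates, as in [Wei23, SW25]. In Appendix B, lifting from two tensor factors to three follows [HSS19], and the use of a spectral constraint follows [MSS16].

## 2 Preliminaries

### 2.1 Notation and Computational Model

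We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|f\|_2$ for the $L^2$ norm under the Gaussian measure. Implied constants may depend on all fixed parameters. Real arithmetic, Gaussian sampling and singular value decompositions are treated as polynomial-time primitives. Advice consists of polynomially many numbers depending only on the dimension. Note that from $T$ one can compute the moment tensors of $(Aw_i)_{i\le r}$ for any matrix $A$, and one can add known weights.

The Hermite tensors are defined by

$$e^{\langle s,z\rangle-\|s\|^2/2}=\sum_{k\ge0}\langle H_k(z),s^{\otimes k}\rangle/k!.$$

We write $f_{\le\ell}$ and $f_{\ge\ell}$ for the parts of a Hermite expansion of degree at most and at least $\ell$.

A *type* is a tuple $\mathbf k=(k_1,\dots,k_j)$ of positive integers, possibly empty. Its *level* is $j$ and its *degree* is $|\mathbf k|=\sum_i k_i$. It is *low* if all $k_i\le3$, and *high* otherwise. For a function $f$ that is symmetric in the weights, set

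$$H_{\mathbf k}=H_{k_1}(w_1)\otimes\cdots\otimes H_{k_j}(w_j),\qquad \hat f(\mathbf k)=\mathbb E\{fH_{\mathbf k}\}.$$

Parseval's identity reads

$$\|f\|_2^2=\sum_{\mathbf k}\binom rj\frac{\|\hat f(\mathbf k)\|_F^2}{k_1!\cdots k_j!}.\tag{1}$$

Thus $f$ splits orthogonally into levels $f^{(j)}$, and also as $f_{\rm low}+f_{\rm high}$. Let $\mathcal L_D$ be the space of symmetric functions containing only low types of level at most $D$.

### 2.2 Diagrams and Their Norms

A *diagram* $G$ is a multigraph without loops, together with an ordered list of dangling edges called *legs*. Every vertex has degree $1$, $2$ or $3$, counting legs. If $G$ has $v=v(G)$ vertices, $e$ edges and $k$ legs, then

$$2e+k\le3v.\tag{2}$$

Placing a symmetric tensor of order $a$ at each vertex of degree $a$ and contracting along the edges gives a tensor of order $k$. We denote it by $G(B)$ if all vertices of degree $a$ carry $B_a$. We denote it by $G[W]$ if the $i$-th vertex carries the Hermite tensor of $w_i$ of the appropriate order.

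We use the following version of the graph matrix bound of [AMP16].

**Lemma 1.** *Fix a graph without isolated nodes and two disjoint sets of nodes $U,V$. Give each node $\nu$ an index $i_\nu\in[n_\nu]$, with $n_\nu\le d^{O(1)}$. Give each edge $\nu\mu$ an independent matrix $X_{\nu\mu}$ with i.i.d. standard Gaussian entries. Let $Y$ be the matrix with rows $(i_\nu)_{\nu\in U}$ and columns $(i_\nu)_{\nu\in V}$ obtained by summing $\prod_{\nu\mu}X_{\nu\mu}(i_\nu,i_\mu)$ over the other indices. Then*

$$\mathbb E\|Y\|_F^2=\prod_\nu n_\nu,\qquad \mathbb E\|Y\|_{\rm op}\le(\log d)^{O(1)}\max_S\prod_{\nu\notin S}\sqrt{n_\nu},$$

*where $S$ ranges over the sets of nodes that meet every path from $U$ to $V$.*

The identity follows from orthogonality of the monomials. The inequality follows from Theorem 2.4 and Proposition 3.4 of [BLNvH25], because in each flattening the indices occurring on both sides form such a set $S$.

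We also use the Carbery–Wright inequality [CW01]: a nonzero polynomial $p$ of degree $q$ in Gaussian variables satisfies $\mathbb P(|p|\le t\,\mathbb E|p|)=O(q\,t^{1/q})$.

## 3 Polynomials of the Moment Tensors

A polynomial of $T$ contains high types, because the same weight can occur in several factors. The next result, proved in Appendix A, says that these are determined by the low types.

**Theorem 3 (Structure of Polynomials of $T$).** *Fix $D$, let $r\ge d^{3/2}$, and let $d$ be large. There is a linear map $\mathcal E$ from $\mathcal L_D$ to functions containing only high types, such that the polynomials of degree at most $D$ in $T$ are exactly the functions $x+\mathcal Ex$ with $x\in\mathcal L_D$. Moreover:*

1. *$\mathcal E$ does not increase the degree and strictly decreases the level. Its block from level $j'$ to level $j$ has norm $O(d^{-1/4}\theta^{\,j'-j})$.*

2. *For symmetric $f$, let $\mathcal I_Df=x+\mathcal Ex$, where $x$ is the projection of $f$ onto $\mathcal L_D$. The coefficient of type $\mathbf k$ of $f-\mathcal I_Df$ equals $\mathbb E\{f\Delta_{\mathbf k,D}\}$, where*

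$$\Delta_{\mathbf k,D}=H_{\mathbf k}-\sum_{G:\,v(G)\le D}a_{\mathbf k,G}\,G[W],\tag{3}$$

*and the numbers $a_{\mathbf k,G}$ do not depend on $d$ or $r$.*

Thus $\mathcal I_Df$ is the polynomial of $T$ that has the same low coefficients as $f$ up to level $D$. By the first item, for every $L\ge0$,

$$\|(\mathcal I_Df)_{\ge L}\|_2\le2\|f_{\ge L}\|_2.\tag{4}$$

## 4 Higher-Order Statistics and Weight Recovery

If $h$ has degree at most three, then $\sum_ih(w_i)$ can be read off $T$. A good estimate of one statistic of higher degree already reveals the weights. The proof is in Appendix B.

**Theorem 4 (Recovery from One Statistic).** *Fix $c,L>0$, let $n$ range over an infinite set, and let $n\le m\le n^{2-c}$. Let $h$ be a polynomial on $\mathbb R^n$ of degree at most $L$, with $\mathbb Eh=0$, $\|h\|_2=O(1)$ and $\|h_{\ge4}\|_2=1$. Suppose that an efficient algorithm, given the moment tensors of $m$ Gaussian weights in $\mathbb R^n$, outputs $Y$ with*

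$$\mathbb E\Big(Y-\sum_{i\le m}h(w_i)\Big)^2\le n^{-c}m.$$

*Then an efficient algorithm, given the moment tensors of $m$ Gaussian weights in $\mathbb R^{5n}$, outputs $m$ unit vectors with the following property. With probability $1-o(1)$, at least $m/20$ weights have correlation $1-o(1)$ with some output.*

## 5 Efficient Algorithms and Weight Recovery

Our main reduction, proved in Appendix C, shows that every efficient algorithm obeys the relations of Theorem 3.

**Theorem 5 (Efficient Algorithms Imitate Polynomials).** *Under the assumptions of Theorem 1, for all $\ell,C$ there is $D_0$ such that the following holds for every fixed $D\ge D_0$. If $\psi$ is efficient with values in $[-1,1]$ and $f(W)=\mathbb E\{\psi(T)\mid W\}$, then for all large $d$,*

$$\|(f-\mathcal I_Df)_{\le\ell}\|_2\le d^{-C}.$$

The proof runs $\psi$ on random projections of a higher-dimensional instance, which suppresses large degrees. Subtracting the matching polynomial leaves essentially only high types. We then add weights of our own, take finite differences in a few of them, and average over the rest. What remains is a statistic to which Theorem 4 applies.

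Theorems 1 and 2 are derived in Appendix D. For Theorem 1 we study $\langle u,w_1-w_2\rangle$ in place of $\langle u,w_1\rangle$. Taking the difference cancels all odd cumulants, and Lemma 1 controls the surviving diagrams throughout the range $r\ge d^{3/2+\delta}$.

We leave open whether the factor $d^\gamma$ in Theorem 1 can be replaced by $O(\sqrt{\log d})$.

## References

[AGJ17] A. Anandkumar, R. Ge, M. Janzamin. Analyzing tensor power method dynamics in overcomplete regime. *JMLR* 18, 2017.

[AMP16] K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

[BLNvH25] A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

[COV17] L. Chiantini, G. Ottaviani, N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *Trans. AMS* 369, 2017.

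[CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[DK26] D. De, D. Kunisky. Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803.

[DM64] C. De Dominicis, P. C. Martin. Stationary entropy principle and renormalization in normal and superfluid systems. *J. Math. Phys.* 5, 1964.

[HS24] S. Hirahara, N. Shimizu. Planted clique conjectures are equivalent. *STOC*, 2024.

[HSS19] S. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. *COLT*, 2019.

[JMX26] A. V. Jha, D. Mazzali, J. Xu. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.

[MM18] M. Mondelli, A. Montanari. On the connection between learning two-layer neural networks and tensor decomposition. arXiv:1802.07301.

[MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

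[NR25] A. Nagda, P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990.

[PT11] G. Peccati, M. Taqqu. *Wiener Chaos: Moments, Cumulants and Diagrams.* Springer, 2011.

[SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50, 2022.

[SW25] Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[Wei23] A. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*, 2023.

## A Polynomials of the Moment Tensors: Proof of Theorem 3

**First step: a formal change of measure.** Let $J_1,J_2,J_3$ be symmetric tensors of orders $1,2,3$ whose entries are formal variables. Set

$$V(z)=\sum_{a=1}^3\frac{\langle J_a,H_a(z)\rangle}{a!},\qquad Z=\mathbb Ee^{V(w_1)},\qquad \mathbb E_JF=Z^{-r}\,\mathbb E\big\{Fe^{\sum_iV(w_i)}\big\}.$$

All identities involving $J$ are between formal power series. The functional $\mathbb E_J$ factorizes over functions of disjoint sets of weights. Define $M_k=\mathbb E_JH_k(w_1)$, and define symmetric tensors $K_k$ by

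$$\sum_{k\ge1}\frac{\langle K_k,s^{\otimes k}\rangle}{k!}=\log\sum_{k\ge0}\frac{\langle M_k,s^{\otimes k}\rangle}{k!}=\log\mathbb Ee^{V(w_1+s)}-\log Z.$$

The term of order $v$ in $J$ of $\log\mathbb Ee^{V(w_1+s)}$ is the $v$-th cumulant of $V(w_1+s)$, divided by $v!$. The tensor $H_a(z+s)$ is the symmetrization of $\sum_b\binom abH_{a-b}(z)\otimes s^{\otimes b}$. By the diagram formula [PT11, Chapter 7], a joint cumulant of Hermite tensors is the sum over connected pairings of their indices, with no pair inside a single tensor.

Hence $K_k=\sum_Gc_G\,G(J)$, where the sum is over connected diagrams with $k$ legs and the $c_G$ do not depend on $d$. For $a\le3$, both $K_a$ and $M_a$ equal $J_a$ plus terms of order at least two.

We may therefore solve for $J$ in terms of $(K_1,K_2,K_3)$ by repeated substitution. Substituting a connected diagram for a vertex preserves connectedness and creates no loop. This gives

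$$K_k=\sum_{G\text{ connected}}c'_G\,G(K),\tag{5}$$

where the right side involves only $K_1,K_2,K_3$.

Each $M_k$ is a combination of symmetrized tensor products of $K_1,\dots,K_k$, and conversely. Thus we also have

$$M_k=\sum_Gc''_G\,G(M),\tag{6}$$

over diagrams with $k$ legs that need not be connected. For $k\le3$ we take the one-vertex expansion. All coefficients are independent of $d$ and $r$. Multiplying the expansions (6) defines the numbers $a_{\mathbf k,G}$ through

$$M_{k_1}\otimes\cdots\otimes M_{k_j}=\sum_Ga_{\mathbf k,G}\,G(M).$$

**Second step: polynomials of $T$.** The tensors $\sum_iH_a(w_i)$, $a\le3$, are an invertible affine function of $T$. So the polynomials of degree at most $D$ in $T$ are the functions $p=\Lambda(e^{\sum_iV(w_i)})$, where $\Lambda$ is a linear functional on series that vanishes on terms of order greater than $D$. For such $p$,

$$\mathbb E\{pF\}=\Lambda(Z^r\,\mathbb E_JF).\tag{7}$$

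In particular, $\hat p(\mathbf k)=\Lambda(Z^rM_{k_1}\otimes\cdots\otimes M_{k_j})$, which vanishes for $j>D$.

The products of $Z^r$ with the monomials of degree at most $D$ in $M_1,M_2,M_3$ form a basis modulo terms of order greater than $D$. Therefore the low coefficients of level at most $D$ can be prescribed freely, and they determine $p$. This defines $\mathcal E$.

Since $\mathbb E_JG[W]=G(M)$, the series $\mathbb E_J\Delta_{\mathbf k,D}$ has order greater than $D$. By (7), $\mathcal I_Df$ is orthogonal to $\Delta_{\mathbf k,D}$. Also, $f-\mathcal I_Df$ is orthogonal to each $G[W]$ with $v(G)\le D$. These two facts prove item 2.

**Third step: norms.** By (3), $\hat p(\mathbf k)$ is a finite combination of contractions of low coefficients of $p$. In each term, every entry $k_i\ge4$ of $\mathbf k$ is replaced by a diagram with $k_i$ legs, $v\ge2$ vertices and $e$ edges. The low coefficient therefore has larger level than $\mathbf k$, and degree at least $|\mathbf k|$.

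Contracting $e$ pairs of indices multiplies the Frobenius norm by at most $d^{e/2}$. With the weights in (1), and using (2), each replacement contributes a factor of order

$$r^{(1-v)/2}d^{e/2}\le r^{(1-v)/2}d^{(3v-4)/4}=d^{-1/4}\theta^{\,v-1}.$$

There is at least one replacement, and the numbers $v-1$ sum to $j'-j$. This proves item 1. ∎

## B Higher-Order Statistics and Weight Recovery: Proof of Theorem 4

Here $\xi$ denotes $n^{-c'}$, where the constant $c'=c'(c,L)>0$ may change between occurrences. Statements about the random instance hold with probability $1-o(1)$. Split each weight into five blocks $w^1,\dots,w^5\in\mathbb R^n$, and let $\bar w^b=w^b/\|w^b\|$.

**First step: a tensor of order four.** For independent Haar orthogonal matrices $O_1,\dots,O_4$, set

$$w(O)=\frac{O_1w^1+\cdots+O_4w^4+w^5}{\sqrt5},\qquad \pi(O)=O_1\otimes\cdots\otimes O_4.$$

The vectors $w_i(O)$ are i.i.d. standard Gaussian and we can compute their moment tensors. Let $Y(O)$ be the output of the algorithm on them.

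For $\alpha\in[n]^4$, define $S_\alpha(w)=n^2\,\mathbb E_O\{h(w(O))\,\pi(O)^{\mathsf T}e_\alpha\}$. Since $\mathbb E\{O_b^{\mathsf T}\mid O_b\bar w^b=v_b\}=\bar w^bv_b^{\mathsf T}$, we have

$$S_\alpha(w)=a_\alpha(w)\,\bar w^1\otimes\cdots\otimes\bar w^4,\qquad a_\alpha(w)=n^2\,\mathbb E_v\Big\{h\Big(\frac{\sum_{b\le4}\|w^b\|v_b+w^5}{\sqrt5}\Big)\prod_{b\le4}v_b(\alpha_b)\Big\},$$

where the $v_b$ are independent and uniform on the sphere.

The functions $n^2\prod_{b\le 4}\bar w^b(\alpha_b)$ are orthonormal. Hence $\sum_\alpha\mathbb Ea_\alpha^2$ is the squared norm of the projection of $h(\sum_bw^b/\sqrt5)$ onto the span of their products with functions of $(\|w^1\|,\dots,\|w^4\|,w^5)$. This span contains all Hermite polynomials with block degrees $(1,1,1,1,k-4)$. These carry a fraction $5^{-k}k!/(k-4)!$ of the squared norm of the degree-$k$ part of $h$. Therefore $\sum_\alpha\mathbb Ea_\alpha^2\ge5^{-L}$.

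Let $\hat S_\alpha$ be the average of polynomially many independent samples of $n^2\,Y(O)\,\pi(O)^{\mathsf T}e_\alpha$. The entries of $n^2\pi(O)$ are orthonormal and $\mathbb EY^2=O(m)$, so Bessel's inequality gives

$$\sum_\alpha\mathbb E\Big\|\hat S_\alpha-\sum_iS_\alpha(w_i)\Big\|_F^2\le2n^{-c}m.$$

Take as advice the $\alpha$ with the smallest ratio of error to $\mathbb Ea_\alpha^2$, and rescale. We obtain $\hat S$ such that

$$\|\hat S-S\|_F^2\le\xi m,\qquad S=\sum_ia_i\,\bar w_i^1\otimes\cdots\otimes\bar w_i^4,\qquad\mathbb Ea_i^2=1.\tag{8}$$

Each $a_i^2$ is a multiple of $\|S_\alpha(w_i)\|_F^2$, hence a polynomial in $w_i$ of degree at most $2L$.

**Second step: near orthogonality.** Write $x_i,y_i,z_i$ for $\bar w_i^1,\bar w_i^2,\bar w_i^3$. Let $\phi_i=x_i\otimes y_i$ and $\tau_i=\phi_i\otimes z_i$. We claim that the two matrices

$$\big[\mathbf 1_{i\ne j}\langle x_i,x_j\rangle\langle y_i,y_j\rangle\big]_{i,\,j},\qquad\big[\mathbf 1_{i\ne j}\langle x_i,x_j\rangle z_j(a)y_i(b)\big]_{(i,a),\,(j,b)}\tag{9}$$

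have operator norm at most $\xi$.

Each is four times the average of its restrictions to $i\in U$, $j\notin U$, for a uniformly random $U\subseteq[m]$. Thus we may use independent copies of the weights for the rows and the columns. Before the blocks are normalized, Lemma 1 applies:

- For the first matrix, the product of all index ranges is $m^2n^2$, and every separating set has product at least $\min(m,n^2)=m$.
- For the second, these numbers are $m^2n^3$ and $\min(mn,n^3)=mn$.

Both expected norms are at most $n\sqrt m\,(\log n)^{O(1)}$. Normalizing multiplies each row and each column by $O(1/n)$, which proves the claim.

Define $\Sigma_{12}=\sum_i\phi_i\phi_i^{\mathsf T}$, the analogous operator $\Sigma_{13}$ for the vectors $x_i\otimes z_i$, and $X_*=\sum_i\tau_i\tau_i^{\mathsf T}$. Extend the first two by the identity on the missing factor. Then $\Sigma_{12}+\Sigma_{13}-X_*$ is the sum of the outer products of the vectors

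$$\tau_i,\qquad x_i\otimes y_i\otimes u,\qquad x_i\otimes u'\otimes z_i,$$

where $u$ and $u'$ range over orthonormal bases of $z_i^\perp$ and $y_i^\perp$.

For each $i$ these vectors are orthonormal. The remaining part of their Gram matrix consists of compressions of matrices of the form (9), possibly tensored with the identity. Hence

$$0\preceq X_*\preceq\Sigma_{12}+\Sigma_{13}-X_*\preceq(1+\xi)I.\tag{10}$$

**Third step: lifting.** Unfold $\hat S$ with blocks $1,2$ as rows, and let $\Pi_{12}$ project onto its top $m$ left singular vectors. Since $S$ has rank at most $m$, we have $\|(I-\Pi_{12})S\|_F\le2\|\hat S-S\|_F$. The Gram matrix of the vectors $\bar w_i^3\otimes\bar w_i^4$ is within $\xi$ of the identity, so (8) gives

$$\sum_ia_i^2\,\|(I-\Pi_{12})\phi_i\|^2\le\xi m.$$

By Carbery–Wright, only a polynomially small fraction of the $a_i^2$ lie below the square root of this $\xi$. Therefore

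$$\sum_i\|(I-\Pi_{12})\phi_i\|^2\le\xi m,\qquad\|\Pi_{12}-\Sigma_{12}\|_F^2\le\xi m.\tag{11}$$

Here $\Sigma_{12}$ acts on two factors, and the second bound follows from the first because $m\le\|\Sigma_{12}\|_F^2\le(1+\xi)m$. Construct $\Pi_{13}$ in the same way.

By convex programming, find an operator $X$ on $(\mathbb R^n)^{\otimes3}$ with $0\preceq X\preceq(1+\xi)I$, $\operatorname{Tr}X=m$, and

$$\|\operatorname{Tr}_3X-\Pi_{12}\|_F^2\le\xi m,\qquad\|\operatorname{Tr}_2X-\Pi_{13}\|_F^2\le\xi m,$$

where $\operatorname{Tr}_b$ is the partial trace over factor $b$. The operator $X_*$ is feasible, and inverse-polynomial accuracy suffices.

Any solution has $\langle\operatorname{Tr}_3X,\Sigma_{12}\rangle\ge(1-\xi)m$, and likewise for $\Sigma_{13}$. Then (10) yields $\langle X,X_*\rangle\ge(1-\xi)m$. Both $X$ and $X_*$ have squared Frobenius norm at most $(1+\xi)m$, so

$$\|X-X_*\|_F^2\le\xi m.$$

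**Fourth step: rounding.** Let $\Gamma_1,\dots,\Gamma_s$ be independent $n\times n$ standard Gaussian matrices, for a constant $s$ chosen below. Contract the two indices of $X$ in the third factor with $\Gamma_t$ and symmetrize. This gives

$$F_t=\sum_i\lambda_{ti}\,\phi_i\phi_i^{\mathsf T}+E_t,\qquad\lambda_{ti}=z_i^{\mathsf T}\Gamma_tz_i\sim\mathsf N(0,1),\qquad\mathbb E_\Gamma\|E_t\|_F^2\le\xi m.$$

The Gram matrix of the $\phi_i$ is within $\xi$ of the identity. Hence, for some $\omega=n^{-c'}$ that does not depend on $s$,

$$\mathbb E_\Gamma\sum_i\|(F_t-\lambda_{ti})\phi_i\|^2\le\omega^6m.$$

For $p\in\mathbb Z$, let $Q_{t,p}$ be the spectral projector of $F_t$ on $[p\omega,(p+1)\omega)$. Give index $i$ the label $\mathbf p(i)=(\lfloor\lambda_{ti}/\omega\rfloor)_{t\le s}$. Each difference $\lambda_{ti}-\lambda_{tj}$ has variance at least one. So all labels are distinct if $s$ is chosen with $m^2\omega^s\to0$.

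For all but $o(m)$ indices $i$ and for all $t$, we have $\|(F_t-\lambda_{ti})\phi_i\|\le\omega^{5/2}$, and $\lambda_{ti}$ is at distance at least $\omega^2$ from $\omega\mathbb Z$. For these indices, $\|(I-Q_{t,p_t(i)})\phi_i\|\le\sqrt\omega$.

Set $B_{\mathbf p}=Q_{s,p_s}\cdots Q_{1,p_1}\Pi_{12}$. At most $n^{2s}$ of these matrices are nonzero, and

$$\sum_{\mathbf p}\|B_{\mathbf p}\|_F^2=\operatorname{Tr}\Pi_{12}=m.$$

By (11), $\|B_{\mathbf p(i)}\phi_i\|=1-o(1)$ for $(1-o(1))m$ indices. These terms account for all but $o(m)$ of the sum. Consequently, $\|B_{\mathbf p(i)}(I-\phi_i\phi_i^{\mathsf T})\|_F=o(1)$ for $(1-o(1))m$ indices, and only $o(m)$ other labels have $\|B_{\mathbf p}\|_{\rm op}\ge1/2$.

For each $B_{\mathbf p}$ of norm at least $1/2$, reshape its top right singular vector as an $n\times n$ matrix and take the top singular pair. The resulting list contains $(\pm x_i,\pm y_i)+o(1)$ for $(1-o(1))m$ indices, and $o(m)$ other entries.

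Repeat the procedure with blocks $3,4,5$ in the role of block $2$, and match entries across the four lists by the absolute inner product of their first vectors. The $x_i$ are pairwise nearly orthogonal, so each wrong entry spoils at most one match. We thus know all five normalized blocks, up to signs and $o(1)$ errors, for $(1-o(1))m$ weights.

Concatenate the blocks with independent random signs and divide by $\sqrt5$. For each weight independently, the signs are consistent with probability $1/16$. Truncating or padding the list to length $m$ completes the proof. ∎

## C Efficient Algorithms and Weight Recovery: Proof of Theorem 5

We may assume $\delta\le1/4$. Set

$$n=\lceil d^{1+\delta/6}\rceil,\qquad m=\lceil(5n)^{3/2+\delta/4}\rceil,\qquad\rho=m/r.$$

Then $d^{-\kappa}\le\rho\le d^{-\delta/3}$ for large $d$. The constants $C_1,C_2,C_3$ below depend on $\ell,C,\delta,\kappa$, but not on $D$ or $\psi$.

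Suppose the conclusion fails for infinitely many $d$. By (1) and Theorem 3, there are a nonempty type $\mathbf k$ of degree $k\le\ell$ and an entry $\beta\in[d]^k$ such that

$$|\mathbb E\{f\,\Delta_{\mathbf k,D}(\beta)\}|\ge d^{-C_1}.$$

**First step: smoothing.** From now on the $r$ weights lie in $\mathbb R^n$. Let $A$ be a uniformly random $d\times n$ matrix with orthonormal rows. We have $\mathbb E\{H_a(w)\mid A,Aw\}=(A^{\mathsf T})^{\otimes a}H_a(Aw)$ and $AA^{\mathsf T}=I$. The vertices of each diagram in (3) carry distinct weights, and the coefficients do not depend on the dimension. Hence

$$\mathbb E\{A^{\otimes k}\Delta_{\mathbf k,D}(W)\mid A,AW\}=\Delta_{\mathbf k,D}(AW).$$

It follows that, for some $\alpha\in[n]^k$, the function

$$\tilde f(W)=\mathbb E_A\{A^{\otimes k}(\beta,\alpha)\,f(AW)\}$$

satisfies $|\mathbb E\{\tilde f\,\Delta_{\mathbf k,D}(\alpha)\}|\ge n^{-k}d^{-C_1}$. Also $|\tilde f|\le1$.

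Since $r\ge n^{3/2}$, Theorem 3 applies in dimension $n$. Define

$$g=\tilde f-\mathcal I_D\tilde f,\qquad N_j=\|g^{(j)}\|_2^2.$$

Then $\|g\|_2\le3$, and $N_{j_0}\ge d^{-C_2}$ at the level $j_0\in[1,\ell]$ of $\mathbf k$.

Let $A'$ be an independent copy of $A$. If $\varphi$ has pure Hermite degree $l$, then so does $\varphi(AW)$, and Wick's formula gives

$$|\mathbb E_W\{\varphi(AW)\varphi(A'W)\}|\le\|A'A^{\mathsf T}\|_{\rm op}^l\,\|\varphi\|_2^2.$$

The matrix $A'A^{\mathsf T}$ is distributed as a $d\times d$ corner of a Haar matrix. Its norm is at most one, and it is $O(\sqrt{d/n})$ except with exponentially small probability. Thus $\|\tilde f_{\ge L}\|_2^2=O(d^{-\delta L/12})$ for every fixed $L$.

The function $g_{\rm low}$ is the part of $\tilde f_{\rm low}$ of level above $D$. Together with (4), this gives

$$\|g_{\ge L}\|_2^2=O(d^{-\delta L/12}),\qquad\|g_{\rm low}\|_2^2=O(d^{-\delta D/12}).\tag{12}$$

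**Second step: choosing a level.** Let $j\ge1$ maximize $N_j\rho^{j/2}$. Comparing with $j_0$ gives $N_j\rho^{j/2}\ge d^{-C_3}$. Hence $N_j\ge d^{-C_3}$, and $j=O(1)$ because $N_j\le9$. By (12), we can fix $L=D_0$, depending only on $\ell,C,\delta,\kappa$, so that for $D\ge D_0$,

$$\|g_{\ge L}\|_2^2+\|g_{\rm low}\|_2^2\le\sqrt\rho\,N_j.\tag{13}$$

Write the Hoeffding decomposition $g=\sum_{S\subseteq[r]}g_{|S|}(w_S)$. Each kernel $g_s$ is symmetric, has mean zero in each argument, and satisfies $\|g_s\|_2^2=N_s/\binom rs$. Let $\nu=\|g_j\|_2^2\ge d^{-O(1)}$.

Let $z=(z_1,\dots,z_{j-1})$ denote the last $j-1$ weights, and let $h_z$ be the part of $g_j(z,\cdot)$ of degree less than $L$. It has mean zero. By (13),

$$\mathbb E_z\|g_j(z,\cdot)-h_z\|_2^2\le\sqrt\rho\,\nu.$$

Again by (13), high types carry at least $(1-\sqrt\rho)\nu$ of the squared norm of $g_j$. By symmetry, at least a fraction $1/j$ of this has degree four or more in the last argument. Therefore

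$$\mathbb E_z\|(h_z)_{\ge4}\|_2^2\ge\nu/(2j).\tag{14}$$

**Third step: isolating one statistic.** Define

$$Y_0=\sum_{U\subseteq[j-1]}(-1)^{j-1-|U|}\Big(\mathbb E\{g\mid z_U,w_1,\dots,w_m\}-\mathbb E\{g\mid z_U\}\Big)=\sum_{\emptyset\ne S\subseteq[m]}g_{j-1+|S|}(z,w_S).$$

The terms on the right are orthogonal. Those with $|S|=s$ have total squared norm $b_sN_{j-1+s}$, where $b_s=\binom ms/\binom r{j-1+s}$. We have $b_1N_j=m\nu$, and

$$\frac{b_{s+1}}{b_s}=\frac{m-s}{s+1}\cdot\frac{j+s}{r-j-s+1}\le2j\rho,\qquad N_{j-1+s}\le\rho^{-(s-1)/2}N_j,$$

where the last inequality holds by the choice of $j$. So the terms with $|S|\ge2$ contribute $O(\sqrt\rho\,m\nu)$, and

$$\mathbb E\Big(Y_0-\sum_{i\le m}h_z(w_i)\Big)^2=O(\sqrt\rho\,m\nu).\tag{15}$$

Given $z$ and the moment tensors of $w_1,\dots,w_m$, we can estimate $Y_0$ efficiently. For each of the $2^j$ conditional expectations, sample the unconditioned weights and $A$, form the moment tensors of all $r$ weights, and evaluate

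$$A^{\otimes k}(\beta,\alpha)\,\psi\big(T(AW)\big)-(\mathcal I_D\tilde f)(W).$$

The last term is a polynomial of degree at most $D$ in the moment tensors, whose coefficients we take as advice. The whole expression has conditional mean $g(W)$ and second moment at most $9$. Polynomially many samples therefore give an estimate $Y$ that also satisfies (15).

Combining this with (14),

$$\mathbb E_z\bigg[\frac{\mathbb E\{(Y-\sum_{i\le m}h_z(w_i))^2\mid z\}}{m\sqrt\rho}+\|h_z\|_2^2\bigg]=O\big(\mathbb E_z\|(h_z)_{\ge4}\|_2^2\big).$$

Hence some $z$ with $(h_z)_{\ge4}\ne0$ satisfies the same bound without the expectation over $z$. Take this $z$ as advice, and divide $Y$ and $h_z$ by $\|(h_z)_{\ge4}\|_2$.

The hypotheses of Theorem 4 now hold for infinitely many $n$. Its conclusion contradicts Conjecture 1 in dimension $5n$, with $\delta/4$ in place of $\delta$. ∎

## D Regression and Random Guessing: Proofs of Theorems 1 and 2

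### D.1 Proof of Theorem 2

Symmetrizing $P$ changes neither $P_D$ nor $\mathbb E\{\psi P\}$, and does not increase $\|P\|_2$. So assume that $P$ is symmetric and $\|P\|_2\le1$.

Fix $D'\ge D$, and let $\mathcal E$ be the map of Theorem 3 on $\mathcal L_{D'}$. The normal equations give $P_{D'}=x+\mathcal Ex$, where

$$x=(I+\mathcal E^*\mathcal E)^{-1}(P_{\rm low}+\mathcal E^*P_{\rm high}).$$

Consider the weighted norm $\sum_j\theta^{-j}\|f^{(j)}\|_2$. By item 1 of Theorem 3, both $\mathcal E$ and $\mathcal E^*$ have operator norm $O(d^{-1/4})$ with respect to it. The weighted norm of $P$ is $O(\theta^{-\ell})$. By the Neumann series, the same holds for $x$.

Truncating $x$ at level $D$ therefore gives a polynomial of degree at most $D$ in $T$ within $O(\theta^{D+1-\ell})$ of $P_{D'}$. Since $P_D$ is the closest such polynomial,

$$\|P_{D'}-P_D\|_2=O(\theta^{D+1-\ell}).$$

Let $f=\mathbb E\{\psi\mid W\}$ and $p=\mathcal I_{D'}f$. Then

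$$\mathbb E\{\psi(P-P_D)\}=\mathbb E\{(f-p)(P-P_D)\}+\mathbb E\{p\,(P_{D'}-P_D)\}.$$

The function $P-P_D$ has norm at most one and degree at most $3D$ in $W$. Since $\theta\ge d^{-\kappa}$, Theorem 5 bounds the first term by $\theta^{D+1}$ once the constant $D'$ is large enough. The second term is $O(\theta^{D+1-\ell})$ by (4). As $\theta\to0$, the claim follows. ∎

### D.2 Proof of Theorem 1

Fix an even $k\ge2$, and let $P=H_k\big((w_1-w_2)/\sqrt2\big)$.

**First step: an expansion with even components.** We use the notation of Appendix A. If $\zeta=\sum_tc_tw_t$ with $\sum_tc_t^2=1$, then $\zeta$ is standard Gaussian, and

$$\sum_{l\ge0}\frac{\langle\mathbb E_JH_l(\zeta),s^{\otimes l}\rangle}{l!}=\exp\sum_{l\ge1}\Big(\sum_tc_t^l\Big)\frac{\langle K_l,s^{\otimes l}\rangle}{l!}.\tag{16}$$

For $\zeta=(w_1-w_2)/\sqrt2$, only even $l$ appear in the exponent. By (5),

$$\mathbb E_JP=\sum_Gb_G\,G(K),$$

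where every connected component of each $G$ has an even number of legs, and the $b_G$ do not depend on $d$ or $r$. Formula (16) also gives

$$K_1=\mathbb E_JH_1(w_1),\quad K_2=\mathbb E_JH_2\Big(\frac{w_1-w_2}{\sqrt2}\Big),\quad K_3=\sqrt6\,\mathbb E_JH_3\Big(\frac{2w_1-w_2-w_3}{\sqrt6}\Big).$$

For a diagram with $v$ vertices, assign $q=\lfloor r/(3v)\rfloor$ triples of weights to each vertex, all triples being disjoint. At a vertex of degree $a$, place the average over its triples of the expression above whose $\mathbb E_J$-mean is $K_a$. Let $Z_G$ be the resulting contraction. Then $\mathbb E_JZ_G=G(K)$.

Set $Q^{(D)}=\sum_{v(G)\le D}b_GZ_G$. By (7), each entry of $P-Q^{(D)}$ is orthogonal to all polynomials of degree at most $D$ in $T$.

**Second step: the size of a diagram.** We claim that

$$\mathbb E\|Z_G\|_F^2=O(\theta^{2v}d^{k/2}),\qquad\mathbb E\sup_{\|u\|=1}|\langle u^{\otimes k},Z_G\rangle|\le\theta^{v}(\log d)^{O(1)}.\tag{17}$$

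If $\zeta=(\zeta^1+\cdots+\zeta^a)/\sqrt a$ with independent standard Gaussian $\zeta^t$, then

$$H_a(\zeta)=a^{a/2}\,\mathbb E\{\zeta^1\otimes\cdots\otimes\zeta^a\mid\zeta\}.$$

By Jensen's inequality, we may replace every Hermite tensor in $Z_G$ by such a product, at the cost of a constant factor. The result is $q^{-v}$ times a tensor of the form in Lemma 1. Its graph has a node of size $q$ for each vertex of $G$ and a node of size $d$ for each edge or leg, joined according to incidence. Its expected squared Frobenius norm is $q^{-v}d^{e+k}$, and (2) gives the first bound.

For the second bound, pair up the legs within each component and join the pairs by paths of minimum total length. These paths are edge-disjoint, since two paths sharing an edge could be re-paired and shortened. They are also vertex-disjoint, since each path uses two of the at most three edges or legs at any vertex it visits.

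Use one leg of each pair as a row index and the other as a column index. Every separating set then contains at least $k/2$ nodes, each of size at least $d$. Up to logarithmic factors, Lemma 1 bounds the expected operator norm by

$$q^{-v}\big(q^vd^{\,e+k}/d^{k/2}\big)^{1/2}\le q^{-v/2}d^{3v/4}=O(\theta^v).$$

This operator norm dominates the supremum in (17).

**Third step: conclusion.** Fix $D$ such that $\theta^Dd^{k/4}\to0$, and let $F=P-Q^{(D)}$. Its entries have bounded degree and polynomially bounded norm.

Each entry of $u^{\otimes k}$ is an efficient algorithm with values in $[-1,1]$. Theorem 2 applies uniformly over the entries, since the worst index can be given as advice. Hence, for a large enough constant $D'$,

$$\mathbb E\langle u^{\otimes k},F-F_{D'}\rangle=o(1),$$

where the projection $F_{D'}$ is taken entrywise.

By the first step, $F_{D'}$ is also the projection of $Q^{(D')}-Q^{(D)}$. The first bound in (17) gives $\mathbb E\|F_{D'}\|_F^2=o(1)$. The second gives $\mathbb E\langle u^{\otimes k},Q^{(D)}\rangle=o(1)$. Altogether,

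$$\mathbb E\langle u^{\otimes k},P\rangle=o(1).$$

The quantity $\langle u^{\otimes k},P\rangle$ is the $k$-th scalar Hermite polynomial evaluated at $\langle u,w_1-w_2\rangle/\sqrt2$. Since $k$ was an arbitrary positive even number, all even moments of $\langle u,w_1-w_2\rangle$ are bounded.

The vector $u$ depends on the weights only through $T$, so the same bound holds with any $w_i$ in place of $w_2$. Now

$$\langle u,w_1\rangle=\frac1r\sum_{i=1}^r\langle u,w_1-w_i\rangle+\frac1r\langle u,T^{(1)}\rangle,$$

and $\|T^{(1)}\|/r$ has $L^k$ norm $O(\sqrt{d/r})$. Minkowski's inequality gives $\mathbb E\langle u,w_1\rangle^k=O(1)$.

Finally, apply this to a uniformly random member of the list $\hat w_1,\dots,\hat w_R$. Markov's inequality gives

$$\mathbb P\Big(\max_{i,j}|\langle\hat w_j,w_i\rangle|\ge d^\gamma/2\Big)=O\big(rR\,d^{-\gamma k}\big).$$

Both $r$ and $R$ are polynomial in $d$, and $\min_i\|w_i\|\ge\sqrt d/2$ except with exponentially small probability. Taking $k$ large completes the proof. ∎
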